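\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\tto}{\rightrightarrows}

\begin{document}

\title{Sharp Limits of the Qualification-Free Calculus of Generalized Polyhedral Convex Multifunctions on Finite Products}
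\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luan, Nam, and Yen proved that the domain of a generalized polyhedral convex multifunction between locally convex spaces is generalized polyhedral convex under a closedness assumption. We determine exactly how the pairs of spaces for which no assumption is needed can be distributed among the finite products of finitely many locally convex Hausdorff spaces. Apart from two trivial conditions, such a distribution obeys two elimination rules, and every distribution satisfying these four conditions is realized by infinite-dimensional, nonmetrizable Baire spaces. For the powers of one space, the qualification-free results on domains, sums, compositions, optimal value functions, and relative interiors of graphs are governed by a single threshold, which can be any nonnegative integer or infinity. In particular, there is a space $X$ in which generalized polyhedral convex sets are preserved by sums and by all continuous linear operators on $X$, while each of these five results fails for multifunctions from $X$ to $X$.
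\end{abstract}

\section{Introduction}

In finite dimensions, linear images of convex polyhedra are convex polyhedra \cite[Section~19]{Rock}. For this reason, polyhedral convex multifunctions can be added, composed, and minimized over without any qualification condition. In infinite dimensions one usually needs infinitely many linear equations, which leads to the \emph{generalized polyhedral convex} (briefly, \emph{gpc}) sets of Bonnans and Shapiro \cite[Definition~2.195]{BS}. Their structure in locally convex spaces was worked out in \cite{LYY,LY}.

\medskip
Luan, Nam, and Yen \cite{LNY} developed the calculus of gpc multifunctions $F\colon X\tto Y$. Their theorems on domains, compositions, and relative interiors of graphs assume that a certain linear mapping is \emph{closed under finite-codimensional subspaces}. They ask whether this assumption can be dropped, and whether their theorems on sums and optimal value functions extend from polyhedral to generalized polyhedral data. Their negative answers come from two sources: an operator with nonclosed range \cite[Example~3.3]{LNY}, and two closed subspaces with nonclosed sum \cite[Example~4.4]{LNY}. Both depend on the spaces. In products of real lines, for instance, neither exists and no qualification is needed. One may therefore ask how far a qualification-free calculus extends once part of it is available. Does it pass from sets to multifunctions, from domains to sums and compositions, or from given spaces to their products? The last question matters because the proofs in \cite{LNY} handle sums and compositions by projecting from a larger product.

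\medskip
The closest earlier work concerns sums of closed subspaces. Mackey \cite{Mackey} related their closedness to the modular law in the lattice of closed subspaces, and modular dual pairs were studied further by Ornstein \cite{Ornstein}; see also Hamhalter \cite{Hamhalter}. It is classical that all such sums are closed in the countable product of lines and in the countable direct sum of lines, but not in the product of these two different spaces. We know of no earlier space in which all such sums are closed while this fails in its square.

\medskip
We say that a pair $(X,Y)$ has the \emph{domain property} if every gpc multifunction $X\tto Y$ has a gpc domain. We first show that this property, together with the closedness of sums of closed subspaces, controls the other operations in \cite{LNY}. We also prove two elimination rules. If $(X,Y)$ and $(X\times Y,Z)$ have the domain property, then so does $(X,Y\times Z)$. If $(Y,Z)$ and $(X,Y\times Z)$ have it, then so does $(X\times Y,Z)$.

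Our main result, Theorem~\ref{main}, says that there are no further laws. Prescribe which pairs of finite products of $k$ spaces are to have the domain property. If the prescription includes the pairs with a zero member, is preserved by deleting factors, and obeys the two rules, then there are infinite-dimensional Baire spaces $X_1,\dots,X_k$ that realize it exactly. As a special case, for each $n\ge1$ there is a space $X$ such that the qualification-free results hold for multifunctions $X^p\tto X^q$, with $p,q\geq1$, precisely when $p+q\le n$. Sums of two closed subspaces are then always closed in $X^n$, but not in $X^{n+1}$. For $n=1$ we obtain a space on which the calculus fails although both sources of counterexamples in \cite{LNY} are absent.

The construction turns a finite-dimensional bilinear mapping into a locally convex space whose closed subspaces can all be described. It uses an idea that goes back to Gross and Ogg \cite{GO} (see also \cite{SS}): algebraically independent matrix entries force infinite-dimensional subspaces to have small orthogonal complements. Here the entries are independent only up to prescribed linear relations, and the ranks of these relations decide in which products the calculus breaks down. No set-theoretic hypothesis beyond ZFC is used. The spaces are not metrizable, and Banach spaces cannot serve the same purpose; see Remark~\ref{banach}.

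\medskip
Section~2 collects the facts that we need. Section~3 establishes the positive results on the domain property. Section~4 constructs the spaces and reduces their domain property to linear algebra. This linear algebra is carried out in Section~5, and Section~6 contains the main theorem and its consequences.

\medskip
Throughout, $X,Y,Z$ and $X_i$ are real locally convex Hausdorff topological vector spaces, and $X^*$ is the topological dual of $X$. Subspaces are linear, and countable sets may be finite. For a vector space $E$ and a set $C$, we write $E^C$ for the space of all functions $C\to E$ and $E^{(C)}$ for the finitely supported ones. The function equal to $e$ at $\gamma$ and to $0$ elsewhere is $e\delta_\gamma$. We put $\N=\{0,1,\dots\}$ and order $\N^k$ coordinatewise; its unit vectors are $\varepsilon_1,\dots,\varepsilon_k$. For $p\in\N^k$, let $|p|=\sum_ip_i$ and $\supp p=\{i\mid p_i>0\}$.

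\section{Preliminaries}

This section fixes the terminology, states the results quoted from \cite{LNY,LY}, and reduces the basic operations to the linear case.

\medskip
A set is \emph{gpc} if it is the intersection of a closed affine subspace with finitely many sets $\{x\mid\langle x^*,x\rangle\le\alpha\}$, where $x^*\in X^*$ and $\alpha\in\R$. A multifunction or an extended-real-valued function is gpc if its graph or epigraph, respectively, is gpc. In particular, a subspace is gpc if and only if it is closed. We often use the fact that the sum of a closed subspace and a finite-dimensional one is closed \cite[Theorem~1.42]{Rudin}.

\begin{Theorem}[{\cite[Theorem~2.7]{LY}}]\label{rep}
A nonempty set $D\subset X$ is gpc if and only if $D=Q+X_0$, where $X_0$ is a closed subspace and $Q$ is the sum of the convex hull of finitely many points and a finitely generated convex cone.
\end{Theorem}

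Every gpc multifunction $F\colon X\tto Y$ has a description
\begin{equation}\label{graph}
\gph F=\{(x,y)\mid A_1x+A_2y=z,\ \langle x_i^*,x\rangle+\langle y_i^*,y\rangle\le\beta_i,\ i=1,\dots,m\}
\end{equation}
with continuous linear mappings $A_1,A_2$ into some space $Z$. The mapping $A_2$ is \emph{closed under finite-codimensional subspaces} if it maps each closed finite-codimensional subspace of $Y$ onto a closed set. We write $\ri\Omega$ for the interior of $\Omega$ relative to its closed affine hull. The \emph{optimal value function} of $F$ and a function $\varphi$ on $X\times Y$ is $\mu(x)=\inf\{\varphi(x,y)\mid y\in F(x)\}$.

\begin{Theorem}[{\cite[Theorems~3.1 and~5.3, Proposition~4.6]{LNY}}]\label{source}
Let $F$ be given by \eqref{graph}.
\begin{itemize}
\item[\rm(a)] If $A_2$ is closed under finite-codimensional subspaces, then $\dom F$ is gpc and
\begin{equation}\label{ri}
\ri(\gph F)=\{(x,y)\mid x\in\ri(\dom F),\ y\in\ri F(x)\}.
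\end{equation}
\item[\rm(b)] If $\varphi$ is proper and gpc, then $\epi\mu$ is the projection of $\epi\varphi\cap(\gph F\times\R)$ to $X\times\R$.
\end{itemize}
\end{Theorem}

A \emph{linear relation} is a multifunction whose graph is a subspace; it is \emph{closed} if this subspace is closed. The \emph{lineality space} of a nonempty closed convex set $D$ is the closed subspace $\lin D=\{v\mid x+\R v\subset D\}$, which does not depend on $x\in D$. If $F$ is gpc with nonempty graph, let $F^\ell$ be the closed linear relation with graph $\lin(\gph F)$.

\begin{Lemma}\label{linear}
If $D$ is a nonempty gpc set, $A$ is a continuous linear mapping, and $A(\lin D)$ is closed, then $A(D)$ is gpc. Consequently, for gpc multifunctions with nonempty graphs, $\dom F$, $F_1+F_2$, and $G\circ F$ are gpc whenever $\dom F^\ell$, $F_1^\ell+F_2^\ell$, and $G^\ell\circ F^\ell$, respectively, are closed.
\end{Lemma}
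\begin{proof}
In Theorem~\ref{rep} we have $X_0\subset\lin D$, so $A(D)=A(Q)+A(\lin D)$. This proves the first assertion and the one about domains. The graph of $F_1+F_2$ is the image of the gpc set $\{(x,y_1,y_2)\mid y_1\in F_1(x),\,y_2\in F_2(x)\}$ under $(x,y_1,y_2)\mapsto(x,y_1+y_2)$. If this set is empty, there is nothing to prove. Otherwise its lineality space is obtained by replacing $F_j$ with $F_j^\ell$, and the first assertion applies. For compositions, argue in the same way with the projection of $\{(x,y,z)\mid y\in F(x),\,z\in G(y)\}$.
\end{proof}

We also need the following classical property of products of lines.

\begin{Lemma}\label{lines}
Let $V_1,V_2$ be finite-dimensional spaces and $C$ a set. A continuous linear mapping $A\colon V_1^C\to V_2^C$ maps closed subspaces onto closed subspaces. In particular, the sum of two closed subspaces of $V_1^C$ is closed.
\end{Lemma}
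\begin{proof}
A closed subspace $H\subset V_1^C$ is the algebraic dual of $N=(V_1^*)^{(C)}/H^\perp$, and $A|_H$ is the transpose of a linear mapping $(V_2^*)^{(C)}\to N$. Hence $A(H)$ is the annihilator of the kernel of that mapping, and it is closed. For the last assertion, take $A$ to be addition.
\end{proof}

\section{Basic Operations without Qualification Conditions}

We now identify the properties of the underlying spaces that make the qualification conditions unnecessary, and we prove the implications among them.

\begin{Definition}
The pair $(X,Y)$ has the \emph{domain property} if $\dom F$ is gpc for every gpc multifunction $F\colon X\tto Y$. The space $X$ has the \emph{sum property} if the sum of any two gpc subsets of $X$ is gpc.
\end{Definition}

By Lemma~\ref{linear}, the domain property means that every closed linear relation $X\tto Y$ has a closed domain. By Theorem~\ref{rep}, the sum property means that the sum of any two closed subspaces is closed.

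If $R\colon X\tto Y$ is a linear relation and $y^*\in Y^*$ vanishes on $R(0)$, then $y^*$ is constant on each value of $R$. It thus defines a linear functional $y^*R$ on $\dom R$. Call $R$ \emph{tame} if $\dom R$ and $R(0)$ are closed and all these functionals are continuous. In that case each $y^*R$ extends to an element of $X^*$.

\begin{Lemma}\label{tame}
Every tame linear relation is closed. If $(X,Y)$ has the domain property, then every closed linear relation $R\colon X\tto Y$ is tame.
\end{Lemma}
\begin{proof}
If $R$ is tame, the Hahn--Banach theorem shows that $\gph F$, for $F=R$, consists of the pairs $(x,y)\in\dom R\times Y$ with $\langle y^*,y\rangle=y^*R(x)$ for all $y^*\in R(0)^\perp$. This set is closed. Conversely, let $R$ be closed and assume the domain property. Then $R(0)$ and $\dom R$ are closed. The kernel of $y^*R$ is the domain of the closed linear relation $x\mapsto R(x)\cap\ker y^*$, so it is closed. Hence $y^*R$ is continuous.
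\end{proof}

Here are the two elimination rules.

\begin{Theorem}\label{rules}
\begin{itemize}
\item[\rm(a)] If $(X,Y)$ and $(X\times Y,Z)$ have the domain property, then so does $(X,Y\times Z)$.
\item[\rm(b)] If $(Y,Z)$ and $(X,Y\times Z)$ have the domain property, then so does $(X\times Y,Z)$.
\end{itemize}
\end{Theorem}
\begin{proof}
For (a), project a closed subspace of $X\times Y\times Z$ first to $X\times Y$ and then to $X$.

For (b), view such a subspace as the graph of a relation $R\colon X\tto Y\times Z$, which is tame. Let $S$ be its projection to $X\times Y$, and let $(\bar x,\bar y)\in\overline S$. Since $\dom R$ is closed, it contains $\bar x$. After subtracting an element of $S$, we may assume that $\bar x=0$. The projection $Y_0$ of $R(0)$ to $Y$ is closed. Let $y^*\in Y_0^\perp$. As $(y^*,0)$ vanishes on $R(0)$, there is $x^*\in X^*$ with $\langle y^*,y\rangle=\langle x^*,x\rangle$ on $S$, and hence on $\overline S$. Thus $\langle y^*,\bar y\rangle=0$. It follows that $\bar y\in Y_0$, that is, $(0,\bar y)\in S$.
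\end{proof}

The next theorem shows that the domain property holds exactly when the assumption of Theorem~\ref{source}(a) can always be arranged.

\begin{Theorem}\label{equiv}
The following statements are equivalent, where $F$ ranges over all gpc multifunctions $X\tto Y$:
\begin{itemize}
\item[\rm(a)] $(X,Y)$ has the domain property.
\item[\rm(b)] Every $F$ has a description \eqref{graph} in which $A_2$ is closed under finite-codimensional subspaces.
\item[\rm(c)] Every $F$ satisfies \eqref{ri}.
\item[\rm(d)] $F^{-1}(D)$ is gpc for every $F$ and every gpc set $D\subset Y$.
\item[\rm(e)] The function $\mu$ is gpc for every $F$ and every proper gpc function $\varphi$.
\end{itemize}
\end{Theorem}
\begin{proof}
(a)$\Rightarrow$(b). Describe $\gph F$ by finitely many inequalities on a nonempty closed affine subspace $L$. Let $R$ have graph $L-L$, and let $A_1,A_2$ be the restrictions to the two factors of the quotient mapping onto $Z=(X\times Y)/\gph R$. If $Y_0\subset Y$ is a closed finite-codimensional subspace, the preimage of $A_2(Y_0)$ in $X\times Y$ is the graph of $x\mapsto R(x)+Y_0$. This relation is tame, because $R$ is tame and $R(0)+Y_0$ is closed. So $A_2(Y_0)$ is closed.

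(b)$\Rightarrow$(c) is Theorem~\ref{source}(a).

(c)$\Rightarrow$(a). For a closed linear relation $R$ we have $\ri(\gph R)\ne\emptyset$, so $\ri(\dom R)\neq\emptyset$. A subspace with an interior point relative to its closure is closed.

(a)$\Leftrightarrow$(d) holds because $F^{-1}(D)$ is the domain of $x\mapsto F(x)\cap D$, and $F^{-1}(Y)=\dom F$.

(a)$\Leftrightarrow$(e). The pair $(\R,X\times Y)$ always has the domain property. Under (a), so does $(\R\times X,Y)$ by Theorem~\ref{rules}(b), and (e) follows from Theorem~\ref{source}(b). Conversely, $\varphi=0$ gives $\epi\mu=\dom F\times[0,\infty)$, so (e) implies that all domains are closed.
\end{proof}

We turn to sums and compositions.

\begin{Theorem}\label{ops}
\begin{itemize}
\item[\rm(a)] All sums of two gpc multifunctions $X\tto Y$ are gpc if and only if $(X,Y)$ has the domain property and $Y$ has the sum property.
\item[\rm(b)] If all compositions of gpc multifunctions $X\tto Y$ and $Y\tto Z$ are gpc, then $(X,Y)$ and $(Z,Y)$ have the domain property. The converse holds if $Y$ has the sum property.
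\item[\rm(c)] $X\times Y$ has the sum property if and only if $X$ and $Y$ have the sum property and both $(X,Y)$ and $(Y,X)$ have the domain property.
\end{itemize}
\end{Theorem}
\begin{proof}
(a) Adding the constant multifunction $Y$ to $F$ gives the graph $\dom F\times Y$, and adding two constant multifunctions adds their values. This proves necessity. For sufficiency, Lemma~\ref{linear} lets us consider closed linear relations $R_1,R_2$, which are tame. Their sum has the closed domain $\dom R_1\cap\dom R_2$ and the closed value $R_1(0)+R_2(0)$ at $0$. For $y^*$ vanishing on this value, $y^*(R_1+R_2)=y^*R_1+y^*R_2$. Hence the sum is tame.

(b) Taking one factor to have the whole product as its graph gives the graphs $\dom F\times Z$ and $X\times\rge G$. This proves the first assertion. For the converse, let $R\colon X\tto Y$ and $S\colon Y\tto Z$ be closed linear relations. Then $R$ and $S^{-1}$ are tame and $N=R(0)+S^{-1}(0)$ is closed. A pair $(x,z)\in\dom R\times\dom S^{-1}$ satisfies $R(x)\cap S^{-1}(z)\ne\emptyset$ if and only if $y^*R(x)=y^*S^{-1}(z)$ for all $y^*\in N^\perp$. So $S\circ R$ is closed, and Lemma~\ref{linear} applies.

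(c) The sum property passes to closed subspaces, and $\gph R+(\{0\}\times Y)=\dom R\times Y$. This and symmetry give necessity. For sufficiency, let $R_1,R_2\colon X\tto Y$ be closed linear relations and define $S$ by $\gph S=\gph R_1+\gph R_2$. Then $\dom S=\dom R_1+\dom R_2$ is closed. Also $S(0)=\rge(R_1-R_2)$ is closed, by (a) and the domain property of $(Y,X)$. Let $y^*\in S(0)^\perp$. The kernel of $y^*S$ contains the closed subspace $\ker(y^*R_1)+\ker(y^*R_2)$, which has codimension at most two in $\dom S$. Hence this kernel is closed and $y^*S$ is continuous. So $S$ is tame, and its graph is closed.
\end{proof}

Given spaces $X_1,\dots,X_k$ and $p\in\N^k$, put $X^p=X_1^{p_1}\times\dots\times X_k^{p_k}$. The \emph{pattern} of these spaces is
\[
\D(X_1,\dots,X_k)=\{(p,q)\in\N^k\times\N^k\mid (X^p,X^q)\text{ has the domain property}\}.
\]
We say that $(p,q)$ \emph{dominates} $(a,b)$ if $a\le p$ and $b\le q$. Every pattern $\D$ satisfies, for all $p,q,r\in\N^k$:
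\begin{itemize}
\item[(R0)] $(p,0)\in\D$ and $(0,q)\in\D$;
\item[(R1)] every pair dominated by a member of $\D$ belongs to $\D$;
\item[(R2)] if $(p,q)\in\D$ and $(p+q,r)\in\D$, then $(p,q+r)\in\D$;
\item[(R3)] if $(q,r)\in\D$ and $(p,q+r)\in\D$, then $(p+q,r)\in\D$.
\end{itemize}
The first two are immediate, and the last two are Theorem~\ref{rules}. For a single space they lead to a threshold. Put
\[
\nu(X)=\sup\{n\in\N\mid X^n\text{ has the sum property}\},
\]
so that $X^n$ has the sum property exactly when $n\le\nu(X)$.

\begin{Corollary}\label{threshold}
Let $p,q,r$ be positive integers.
\begin{itemize}
\item[\rm(a)] Each statement of Theorem~\ref{equiv} holds for $(X^p,X^q)$ if and only if $p+q\le\nu(X)$.
\item[\rm(b)] All sums of two gpc multifunctions $X^p\tto X^q$ are gpc if and only if $p+q\le\nu(X)$.
\item[\rm(c)] All compositions of gpc multifunctions $X^p\tto X^q$ and $X^q\tto X^r$ are gpc if and only if $q+\max\{p,r\}\le\nu(X)$.
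\end{itemize}
\end{Corollary}
\begin{proof}
If $p+q\le\nu(X)$, then $(p,q)\in\D(X)$ by Theorem~\ref{ops}(c). Conversely, let $(p,q)\in\D(X)$. By (R1), the pattern contains $(p-1,1)$ and $(1,q-1)$. By (R2) and (R3), it contains $(p-1,q+1)$ and $(p+1,q-1)$. Repeating this and using (R1), we get all pairs with sum at most $p+q$, and in particular $(1,1)$. For closed subspaces $N_1,N_2\subset X$, the sum $N_1+N_2$ is the domain of the closed linear relation $x\mapsto(x-N_1)\cap N_2$. So $X$ has the sum property. Induction with Theorem~\ref{ops}(c) gives it for $X^{p+q}$. This proves (a). Parts (b) and (c) follow from (a) and Theorem~\ref{ops}.
\end{proof}

\section{Locally Convex Spaces Generated by Bilinear Mappings}

In this section we associate a locally convex space with a finite-dimensional bilinear mapping. We describe its closed subspaces and obtain a finite-dimensional criterion for the domain property.

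\medskip
A \emph{system} $P=(E,V,B)$ consists of finite-dimensional spaces $E,V$ and a bilinear mapping $B$ from $E\times V$ to a finite-dimensional space $W$. We call $e$ and $v$ \emph{orthogonal} if $B(e,v)=0$. For $T\subset E$ and $S\subset V$, let $T^\circ\subset V$ and $S^\circ\subset E$ be the orthogonal subspaces. We always require $E^\circ=\{0\}$ and $V^\circ=\{0\}$. A subspace $T$ of $E$ or $V$ is \emph{saturated} if $T=T^{\circ\circ}$, or equivalently if it is the orthogonal subspace of some set.

For systems $P,Q$ with the same $W$, their \emph{direct sum} $P\oplus Q$ has the spaces $E_P\oplus E_Q$ and $V_P\oplus V_Q$ and the mapping $B_P(e,v)+B_Q(e',v')$.

\begin{Definition}\label{adm}
The pair $(P,Q)$ is \emph{admissible} if, for every saturated subspace $T\subset E_P\oplus E_Q$,
\begin{itemize}
\item[(i)] the projection of $T$ to $E_P$ is saturated in $P$;
\item[(ii)] the projection of $T^\circ$ to $V_Q$ is saturated in $Q$.
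\end{itemize}
\end{Definition}

These notions do not change when $W$ is enlarged, so we take $W=\R^d$ with $d\ge1$ and its usual scalar product. Fix a set $\Gamma$ of the cardinality $\mathfrak c$ of the continuum. Let $\Xi$ be the set of all functions $\xi\colon C_\xi\to\R^d$ whose domain $C_\xi$ is a countable subset of $\Gamma$. Then $\Xi$ has cardinality $\mathfrak c$, and so does a transcendence basis $\mathcal T$ of $\R$ over $\mathbb Q$. List $\mathcal T$ without repetitions as $\tau_l(\xi,\gamma)$, where $1\le l\le d$, $\xi\in\Xi$, and $\gamma\in\Gamma$. Put
\[
t(\xi,\gamma)=\begin{cases}\xi(\gamma)&\text{if }\gamma\in C_\xi,\\ \big(\tau_1(\xi,\gamma),\dots,\tau_d(\xi,\gamma)\big)&\text{if }\gamma\notin C_\xi.\end{cases}
\]
For $\tau\in\mathcal T$, let $K_\tau$ be the field of real numbers algebraic over $\mathbb Q(\mathcal T\setminus\{\tau\})$. A real number \emph{involves} $\tau$ if it does not belong to $K_\tau$. Each real number involves only finitely many elements of $\mathcal T$. Since $\tau\notin K_\tau$, we have
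\begin{equation}\label{indep}
\alpha,\beta\in K_\tau,\quad\alpha\tau+\beta=0\quad\Longrightarrow\quad\alpha=0.
\end{equation}

For a system $P=(E,V,B)$, let $X_P=E^{(\Xi)}$, with the weak topology generated by the functionals
\begin{equation}\label{pairing}
\langle f,x\rangle=\sum_{\xi\in\Xi}\sum_{\gamma\in\Gamma}t(\xi,\gamma)\cdot B(x_\xi,f_\gamma),\qquad f\in V^{(\Gamma)}.
\end{equation}
These are all the continuous linear functionals on $X_P$, and $X_{P\oplus Q}=X_P\times X_Q$. For $C\subset\Gamma$, define a continuous linear mapping
\[
\rho_C\colon X_P\to(V^*)^C,\qquad(\rho_Cx)_\gamma=\sum_\xi t(\xi,\gamma)\cdot B(x_\xi,\cdot).
\]
For a subspace $T\subset E$, let $\widehat T\subset V^*$ be the annihilator of $T^\circ$. It is spanned by the functionals $w\cdot B(e,\cdot)$ with $w\in\R^d$ and $e\in T$.

\begin{Lemma}\label{basic}
Let $T$ be a subspace of $E$.
\begin{itemize}
\item[\rm(a)] If $C$ is countable, then $\rho_C(T^{(\Xi)})=\widehat T^{\,C}$. Consequently, $f\in V^{(\Gamma)}$ annihilates $T^{(\Xi)}$ if and only if $f_\gamma\in T^\circ$ for all $\gamma$.
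\item[\rm(b)] The closure of $T^{(\Xi)}$ is $(T^{\circ\circ})^{(\Xi)}$.
\item[\rm(c)] $X_P$ is a locally convex Hausdorff Baire space. If $E\neq\{0\}$, it is infinite-dimensional and not metrizable.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) The inclusion $\subset$ is clear. Let $(e_j)$ be a basis of $T$ and let $h\in\widehat T^{\,C}$. Write $h_\gamma=\sum_j\xi_j(\gamma)\cdot B(e_j,\cdot)$ with functions $\xi_j\colon C\to\R^d$. Then $\xi_j\in\Xi$ and $h=\rho_C(\sum_je_j\delta_{\xi_j})$. For the second assertion, let $C$ be the support of $f$.

(b) By (a) and the Hahn--Banach theorem, the closure contains $(T^{\circ\circ})^{(\Xi)}$. Let $x$ be in the closure and let $v\in T^\circ$. Then $\sum_\xi t(\xi,\gamma)\cdot B(x_\xi,v)=0$ for every $\gamma$. Choose $\gamma$ outside all $C_\xi$ with $x_\xi\ne0$, and such that no coordinate of any $B(x_\xi,v)$ involves an element $\tau_l(\eta,\gamma)$. This excludes only countably many $\gamma$. By \eqref{indep}, $B(x_\xi,v)=0$ for all $\xi$. Hence $x\in(T^{\circ\circ})^{(\Xi)}$.

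(c) Part (b) with $T=\{0\}$ shows that $X_P$ is Hausdorff, so $\rho_\Gamma$ embeds it in $(V^*)^\Gamma$. By (a), its image projects onto every countable subproduct, and therefore meets every nonempty $G_\delta$ set. A product of real lines is a Baire space, and hence so is a subspace meeting all its nonempty $G_\delta$ sets. If $E\ne\{0\}$, then $V\neq\{0\}$, and a dense subspace of the uncountable product $(V^*)^\Gamma$ is neither finite-dimensional nor metrizable.
\end{proof}

The key fact is that, up to finite dimension, every closed subspace is cut out of a subspace $T^{(\Xi)}$ by conditions on countably many coordinates $\gamma$.

\begin{Theorem}\label{structure}
Let $U$ be a closed subspace of $X_P$. There are a saturated subspace $T\subset E$, a countable set $C\subset\Gamma$, and a closed subspace $H\subset\widehat T^{\,C}$ such that
\begin{equation}\label{U0}
U_0=\{x\in T^{(\Xi)}\mid\rho_Cx\in H\}
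\end{equation}
is a subspace of finite codimension in $U$. The set $C$ can be replaced by any larger countable set, with a corresponding change of $H$.
\end{Theorem}
\begin{proof}
For $\Omega\subset X_P$, let $S(\Omega)$ be the subspace of all $v\in V$ for which the set
\[
\{\xi\in\Xi\mid B(x_\xi,v)\ne0\text{ for some }x\in\Omega\}
\]
is finite. Put $S=S(U)$, $T=S^\circ$, and $U_0=U\cap T^{(\Xi)}$. This subspace is closed by Lemma~\ref{basic}(b). It is defined in $U$ by the equations $B(x_\xi,v)=0$, where $\xi\in\Xi$ and $v$ runs through a basis of $S$. All but finitely many of them hold on all of $U$. So $U_0$ has finite codimension in $U$. The elements of a finite-dimensional complement have a common finite support, and therefore $S(U_0)=S$.

Choose a countable set $\Omega\subset U_0$ for which $\dim S(\Omega)$ is minimal. Then $S(\Omega)=S$. Indeed, $S\subset S(\Omega)$, and a vector $v\in S(\Omega)\setminus S(U_0)$ could be removed from $S(\Omega)$ by adding countably many elements of $U_0$ to $\Omega$.

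Let $\Xi_0$ be the union of the supports of the elements of $\Omega$, and fix a basis $(v^j)$ of $V$. Let $\Sigma$ be the countable set of real numbers formed by the coordinates of the vectors
\[
B(x_\xi,v^j)\quad(x\in\Omega,\ \xi\in\Xi_0)\qquad\text{and}\qquad\xi(\gamma)\quad(\xi\in\Xi_0,\ \gamma\in C_\xi).
\]
Let $C$ be any countable set that contains $C_\xi$ for all $\xi\in\Xi_0$, and contains every $\gamma$ such that a member of $\Sigma$ involves some $\tau_l(\eta,\gamma)$. We claim that
\begin{equation}\label{claim}
f\in U_0^\perp,\quad\gamma_0\notin C\quad\Longrightarrow\quad f_{\gamma_0}\in S.
\end{equation}

Let $\Xi_1$ be the finite set of those $\xi$ for which a coordinate of some $f_\gamma$ in the basis $(v^j)$ involves some $\tau_l(\xi,\gamma_0)$. Fix $x\in\Omega$, $\xi_0\in\Xi_0\setminus\Xi_1$, and an index $l_0$. Put $\tau=\tau_{l_0}(\xi_0,\gamma_0)$, and write the equation $\langle f,x\rangle=0$ in coordinates:
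\[
\sum_{\xi\in\Xi_0}\sum_{\gamma}\sum_{l}t_l(\xi,\gamma)B_l(x_\xi,f_\gamma)=0.
\]
By the choice of $C$ and $\Xi_1$, the field $K_\tau$ contains $\Sigma$ and all coordinates of all $f_\gamma$. So it contains every $B_l(x_\xi,f_\gamma)$. Since $\gamma_0\notin C_{\xi_0}$, we have $t_{l_0}(\xi_0,\gamma_0)=\tau$. Every other $t_l(\xi,\gamma)$ in the sum lies in $\Sigma$ or in $\mathcal T\setminus\{\tau\}$, hence in $K_\tau$. Now \eqref{indep} gives $B_{l_0}(x_{\xi_0},f_{\gamma_0})=0$. Thus $B(x_\xi,f_{\gamma_0})=0$ for all $x\in\Omega$ and all $\xi\notin\Xi_1$. This means that $f_{\gamma_0}\in S(\Omega)=S$, as claimed.

Since $S\subset T^\circ$, it follows from \eqref{claim} that $\langle f,x\rangle=\sum_{\gamma\in C}(\rho_Cx)_\gamma(f_\gamma)$ for all $x\in T^{(\Xi)}$ and $f\in U_0^\perp$. As $U_0$ is closed, \eqref{U0} holds with
\[
H=\Big\{h\in\widehat T^{\,C}\ \Big|\ \sum_{\gamma\in C}h_\gamma(f_\gamma)=0\text{ for all }f\in U_0^\perp\Big\}.\qedhere
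\]
\end{proof}

We can now decide the domain property by linear algebra.

\begin{Theorem}\label{transfer}
The pair $(X_P,X_Q)$ has the domain property if and only if $(P,Q)$ is admissible.
\end{Theorem}
\begin{proof}
We write $\pi$ for every projection onto a $P$-component. For a saturated $T\subset E_P\oplus E_Q$, let $T_1=\pi T$, let $T_2=\{e\in E_Q\mid(0,e)\in T\}$, and let $S_2$ be the projection of $T^\circ$ to $V_Q$. From $T=T^{\circ\circ}$ we get $T_2=S_2^\circ$. So condition (ii) says that $S_2=T_2^\circ$.

Let $(P,Q)$ be admissible and let $U\subset X_P\times X_Q$ be a closed subspace. Take $T,C,H,U_0$ from Theorem~\ref{structure}. It suffices to show that $\pi U_0$ is closed. By (i) and Lemmas~\ref{basic}(b) and~\ref{lines}, this follows from the equality
\[
\pi U_0=\{x\in T_1^{(\Xi)}\mid\rho_Cx\in\pi H\}.
\]
The inclusion $\subset$ is clear. Given $x$ in the right-hand side, choose $y$ and $h$ with $(x,y)\in T^{(\Xi)}$ and $(\rho_Cx,h)\in H$. Then $(0,h-\rho_Cy)\in\widehat T^{\,C}$, so every value of $h-\rho_Cy$ vanishes on $S_2=T_2^\circ$. By Lemma~\ref{basic}(a), $h-\rho_Cy=\rho_Cy'$ for some $y'\in T_2^{(\Xi)}$. Hence $(x,y+y')\in U_0$.

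Conversely, assume the domain property, and let $T$ be saturated. The relation $R$ with graph $T^{(\Xi)}$ is closed, hence tame. Its domain $T_1^{(\Xi)}$ is closed, which gives (i). Let $v\in T_2^\circ$ and fix $\gamma\in\Gamma$. The functional $v\delta_\gamma$ vanishes on $R(0)=T_2^{(\Xi)}$. So there is $f\in V_P^{(\Gamma)}$ such that $(-f,v\delta_\gamma)$ annihilates $T^{(\Xi)}$. By Lemma~\ref{basic}(a), $(-f_\gamma,v)\in T^\circ$. Hence $v\in S_2$, which gives (ii).
\end{proof}

A similar argument yields a sufficient condition for the sum property.

\begin{Proposition}\label{sumprop}
Suppose that, for all saturated $T,T'\subset E$, the subspace $T+T'$ is saturated and $(T\cap T')^\circ=T^\circ+T'^\circ$. Then $X_P$ has the sum property.
\end{Proposition}
\begin{proof}
It suffices to add two subspaces $U_0,U_0'$ of the form \eqref{U0}, with data $(T,C,H)$ and $(T',C,H')$. By Lemmas~\ref{basic}(b) and~\ref{lines}, we only need to prove that
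\[
U_0+U_0'=\{x\in(T+T')^{(\Xi)}\mid\rho_Cx\in H+H'\}.
\]
The inclusion $\subset$ is clear. Let $x=y+y'$ and $\rho_Cx=h+h'$, where $y\in T^{(\Xi)}$, $y'\in T'^{(\Xi)}$, $h\in H$, and $h'\in H'$. Every value of $\rho_Cy-h=h'-\rho_Cy'$ vanishes on $T^\circ+T'^\circ=(T\cap T')^\circ$. So this element equals $\rho_Cz$ for some $z\in(T\cap T')^{(\Xi)}$. Then $y-z\in U_0$ and $y'+z\in U_0'$.
\end{proof}

\section{Admissible Pairs of Matrix Systems}

This section provides the two kinds of systems from which all patterns will be assembled. The first destroys the domain property for every way of dividing a given product into two parts. The second can destroy it for a pair and preserve it for the reversed pair.

\medskip
A \emph{family} is a $k$-tuple $(P_1,\dots,P_k)$ of systems with the same $W$. Let $P^p$ be the direct sum of $p_i$ copies of $P_i$, for $i=1,\dots,k$. The \emph{pattern} of the family is the set of all $(p,q)$ for which $(P^p,P^q)$ is admissible. By Theorem~\ref{transfer}, it equals $\D(X_{P_1},\dots,X_{P_k})$. In particular, it satisfies (R0)--(R3).

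If $P$ and $P'$ take values in $W$ and $W'$, their \emph{independent sum} $P\boxplus P'$ has the spaces $E\oplus E'$ and $V\oplus V'$ and the mapping $(B(e,v),B'(e',v'))\in W\oplus W'$. Independent sums of families are formed termwise.

\begin{Lemma}\label{indsum}
The saturated subspaces of $P\boxplus P'$ are exactly the direct sums of saturated subspaces of $P$ and $P'$. The pattern of an independent sum of two families is the intersection of their patterns.
\end{Lemma}
\begin{proof}
If a subspace of $E\oplus E'$ has projections $T$ and $T'$, its orthogonal subspace is $T^\circ\oplus T'^\circ$. The same holds in $V\oplus V'$, which proves the first assertion. Since $(P\boxplus P')\oplus(Q\boxplus Q')=(P\oplus Q)\boxplus(P'\oplus Q')$, conditions (i) and (ii) hold for the independent sums if and only if they hold in both summands.
\end{proof}

Let $r,s\in\N^k$ have the same support, and let $\M=\bigoplus_i\R^{r_i\times s_i}$. For $w=(w_i)\in\M$, put $\rk w=(\operatorname{rank}w_i)_i\in\N^k$. Let $\K\subset\M$ be a subspace with no element $w$ such that $|\rk w|=1$. The \emph{matrix family} with data $(r,s,\K)$ is defined as follows: $E_i=\R^{r_i}$ consists of columns, $V_i=\R^{s_i}$ consists of rows, $W=\M/\K$, and $B_i(e,v)$ is the class of the matrix $ev$ placed in the $i$th block. By the condition on $\K$,
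\begin{equation}\label{nozero}
B_i(e,v)=0\quad\Longrightarrow\quad e=0\ \text{ or }\ v=0.
\end{equation}
The spaces of $P^n$ are $\bigoplus_i\R^{r_i\times n_i}$ and $\bigoplus_i\R^{n_i\times s_i}$. Their elements $e,v$ are orthogonal if and only if the blockwise product $ev$ lies in $\K$.

\begin{Lemma}\label{rank}
\begin{itemize}
\item[\rm(a)] If $\K=\{0\}$, the pattern is $\N^k\times\N^k$.
\item[\rm(b)] If a subspace $\K'\subset\K$ contains every $w\in\K$ with $\rk w\le p+q$, then replacing $\K$ by $\K'$ does not affect whether $(p,q)$ is in the pattern.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) The saturated subspaces of $\bigoplus_i\R^{r_i\times n_i}$ are obtained by choosing subspaces $L_i\subset\R^{n_i}$ and requiring all rows of the $i$th block to lie in $L_i$. Deleting columns preserves this form. This gives (i), and (ii) follows by transposition.

(b) In $P^n$ we have $\rk(ev)\le n$. Hence orthogonality is unchanged in $P^p$, $P^q$, and $P^{p+q}$.
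\end{proof}

A \emph{splitting} of $m\in\N^k$ is a pair $(a,b)$ of nonzero elements of $\N^k$ with $a+b=m$.

\begin{Lemma}\label{split}
If $|m|\ge2$, $m\le p+q$, and $(p,q)$ dominates no splitting of $m$, then $\supp m$ is disjoint from $\supp p$ or from $\supp q$.
\end{Lemma}
\begin{proof}
Write $m=a+b$ with $a\le p$ and $b\le q$. One summand is zero, say $b$. If $i\in\supp m\cap\supp q$, then $(p,q)$ dominates the splitting $(m-\varepsilon_i,\varepsilon_i)$, a contradiction.
\end{proof}

For $m\neq0$, let $M_m=\bigoplus_i\R^{m_i\times m_i}$, with identity $I_m$. Define a proper subspace of $M_m$ by
\[
\Lambda_m=\R I_m\ \text{ if }|m|\ge2,\qquad\Lambda_m=\{0\}\ \text{ if }|m|=1.
\]
Let $\mathbb A(m)$ be the matrix family with $r=2m$, $s=m$, and $\K=\Lambda_m\times\{0\}$. Here $\M$ is identified with $M_m\times M_m$ by cutting each block into its upper and lower halves. Let $\mathbb A'(m)$ be defined in the same way with $r=m$ and $s=2m$, using left and right halves.

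\begin{Proposition}\label{A}
If $(p,q)$ dominates no splitting of $m$, then it belongs to the patterns of $\mathbb A(m)$ and $\mathbb A'(m)$. No splitting of $m$ belongs to the pattern of $\mathbb A(m)$.
\end{Proposition}
\begin{proof}
If $|m|=1$ or $m\not\le p+q$, the first assertion follows from Lemma~\ref{rank} with $\K'=\{0\}$. Otherwise Lemma~\ref{split} shows that $P^p$ or $P^q$ is the zero system, and admissibility is trivial.

Let $(a,b)$ be a splitting of $m$. In $P^m=P^a\oplus P^b$, the saturated subspace $\{I_m\}^\circ$ is the line spanned by $\binom{I_m}{0}$. Its projection to $P^a$ is a line $\R e$, where the $i$th block of $e$ has $a_i$ independent columns. Since $m\not\le a$, an element $v$ is orthogonal to $e$ in $P^a$ only if $ev=0$, that is, $v=0$. So $(\R e)^{\circ\circ}$ is the whole space, of dimension $\sum_i2m_ia_i\ge2$. Thus (i) fails.
\end{proof}

Now let $a,b\in\N^k$ be nonzero with disjoint supports. Let $\mathbb B(a,b)$ be the matrix family with $r=2a+b$ and $s=a+2b$ defined as follows. Cut the blocks over $\supp a$ into upper and lower halves, and those over $\supp b$ into left and right halves. Then $\M=M_a\times M_a\times M_b\times M_b$, and we put
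\[
\K=\{(w,\lambda I_a,w',\lambda I_b)\mid w\in\Lambda_a,\ w'\in\Lambda_b,\ \lambda\in\R\}.
\]
The elements with $\lambda\ne0$ have rank vector $a+b$, and no element of $\K$ has total rank one.

\begin{Proposition}\label{B}
The pattern of $\mathbb B(a,b)$ does not contain $(a,b)$. It contains every $(p,q)$ that dominates neither $(a,b)$, nor a splitting of $a$, nor a splitting of $b$.
\end{Proposition}
\begin{proof}
In any $P^n$, write $e=(x_1,x_2,y)$, where $x_1,x_2$ are the upper and lower halves over $\supp a$ and $y$ is the part over $\supp b$. Write $v=(u,v_1,v_2)$, where $u$ is the part over $\supp a$ and $v_1,v_2$ are the left and right halves over $\supp b$. Then $e$ and $v$ are orthogonal if and only if, for some number $\lambda=\lambda(e,v)$,
\begin{equation}\label{orth}
x_1u\in\Lambda_a,\qquad x_2u=\lambda I_a,\qquad yv_1\in\Lambda_b,\qquad yv_2=\lambda I_b.
\end{equation}

In $P^a\oplus P^b$, the saturated subspace $\{(I_a,0,I_b)\}^\circ$ equals $\{(x_1,\lambda I_a,\lambda I_b)\mid x_1\in\Lambda_a,\ \lambda\in\R\}$. Its projection to $P^a$ is the proper subspace $\Lambda_a\times\R I_a$ of $M_a\times M_a$. In $P^a$ the number $\lambda$ in \eqref{orth} must be zero, so only $u=0$ is orthogonal to $(0,I_a)$. The projection is therefore not saturated. This proves the first assertion. We prove the second in three steps.

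\smallskip
\emph{Step 1: the pattern contains $(p,q)$ if $a+b\not\le p+q$ and $(p,q)$ dominates no splitting of $a$ or of $b$.} By Lemma~\ref{rank}(b), we may replace $\K$ by its subspace $\{\lambda=0\}$. The resulting family is the independent sum of $\mathbb A(a)$ and $\mathbb A'(b)$. Apply Lemma~\ref{indsum} and Proposition~\ref{A}.

\smallskip
\emph{Step 2: the pattern contains $(p,q)$ whenever $\supp p\subset\supp b$ and $\supp q\subset\supp a$.} Here $y$ and $(v_1,v_2)$ are the components in $P^p$. Let $T$ be saturated and let $T_1$ be the set of its $y$-components. In $P^p$ we have
\[
T_1^\circ=\{(v_1,v_2)\mid yv_1\in\Lambda_b\text{ and }yv_2=0\text{ for all }y\in T_1\}.
\]
Fix $\bar y\in T_1^{\circ\circ}$ and let $v=(u,v_1,v_2)\in T^\circ$. By \eqref{orth}, $(v_1,0)\in T_1^\circ$, so $\bar yv_1\in\Lambda_b$. If $|b|\ge2$, then also $(v_2,0)\in T_1^\circ$, so $\bar yv_2\in\R I_b$. If $|b|=1$, the latter holds trivially. Thus $\bar yv_2=\theta(v)I_b$ for a linear functional $\theta$ on $T^\circ$.

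The function $\lambda$ is bilinear on $T\times T^\circ$. If $\lambda(e,v)=0$ for all $e\in T$, then $(0,v_2)\in T_1^\circ$, and so $\theta(v)=0$. By finite-dimensional duality, $\theta=\lambda(e,\cdot)$ for some $e=(x_1,x_2,y)\in T$. Then $(x_1,x_2,\bar y)$ satisfies \eqref{orth} for every $v\in T^\circ$. It therefore lies in $T^{\circ\circ}=T$, and $\bar y\in T_1$. This proves (i).

Transposing all matrices and exchanging the roles of $E$ and $V$ turns $\mathbb B(a,b)$ into $\mathbb B(b,a)$. It turns condition (ii) for $(p,q)$ into condition (i) for $(q,p)$, to which the argument just given applies.

\smallskip
\emph{Step 3: the general case.} By Step~1, we may assume that $a+b\le p+q$. The systems with indices outside $\supp(a+b)$ are zero and can be ignored. So write $p=p^a+p^b$ and $q=q^a+q^b$ according to the supports of $a$ and $b$. If $p^a\ne0$, then $a\le p$. This is clear for $|a|=1$ and follows from Lemma~\ref{split} otherwise. Likewise, $q^b\ne0$ implies $b\le q$. As $(p,q)$ does not dominate $(a,b)$, we have $p^a=0$ or $q^b=0$.

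If $p^a=0$, the pattern contains $(p^b,q^b)$ by Step~1 and $(p^b+q^b,q^a)$ by Step~2. By (R2), it contains $(p,q)$. If $q^b=0$, the pattern contains $(p^a,q^a)$ by Step~1 and $(p^b,p^a+q^a)$ by Step~2. By (R3), it contains $(p,q)$.
\end{proof}

\section{Spaces with a Prescribed Calculus}

We are ready to show that (R0)--(R3) characterize patterns. The following lemma says that every minimal failure is of one of the two kinds treated in Section~5.

\begin{Lemma}\label{minimal}
Let $\D\subset\N^k\times\N^k$ satisfy {\rm(R0)--(R3)}, and let $(a,b)$ be a minimal pair outside $\D$. Then $a,b\ne0$, and one of the following holds:
\begin{itemize}
\item[\rm(I)] no splitting of $a+b$ belongs to $\D$;
\item[\rm(II)] $a$ and $b$ have disjoint supports, and no splitting of $a$ or of $b$ belongs to $\D$.
\end{itemize}
\end{Lemma}
\begin{proof}
By (R0), $a,b\neq0$. Every splitting of $a+b$ can be written as $(a'+b',a''+b'')$, where $a=a'+a''$ and $b=b'+b''$ in $\N^k$. We claim that, if the splitting belongs to $\D$, then $a'=0$ and $b''=0$ in every such representation.

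By minimality, $(a',b')\in\D$. So (R2) gives $(a',a''+b)\in\D$. If $a'\ne0$, then $(a'',b)\in\D$ by minimality, and (R3) gives $(a,b)\in\D$, a contradiction. Hence $a'=0$, $b'\ne0$, and $(b',a+b'')\in\D$. By minimality, $(a,b'')\in\D$. So (R3) gives $(a+b',b'')\in\D$. If $b''\ne0$, then $(a,b')\in\D$ by minimality, and (R2) gives $(a,b)\in\D$. This contradiction proves the claim.

Suppose that (I) fails. By the claim, $(b,a)\in\D$. If $i\in\supp a\cap\supp b$, then $(b,a)$ has a representation with $a'=b''=\varepsilon_i$, contrary to the claim. If a splitting $(a',a'')$ of $a$ belongs to $\D$, then (R3) gives $(a'+b,a'')\in\D$. If a splitting $(b',b'')$ of $b$ belongs to $\D$, then (R2) gives $(b',a+b'')\in\D$. Both contradict the claim, so (II) holds.
\end{proof}

\begin{Theorem}\label{main}
Let $k\ge1$ and $\D\subset\N^k\times\N^k$. There exist locally convex Hausdorff spaces $X_1,\dots,X_k$ with $\D(X_1,\dots,X_k)=\D$ if and only if $\D$ satisfies {\rm(R0)--(R3)}. In that case, each $X_i$ can be chosen to be an infinite-dimensional, nonmetrizable Baire space with the sum property.
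\end{Theorem}
\begin{proof}
Necessity was shown in Section~3. Let $\D$ satisfy (R0)--(R3). By Dickson's lemma, its complement in $\N^{2k}$ has finitely many minimal elements. For each of them, $(a,b)$, take the family $\mathbb A(a+b)$ in case (I) of Lemma~\ref{minimal}, and the family $\mathbb B(a,b)$ otherwise. By (R1), a member of $\D$ dominates no pair outside $\D$. So Propositions~\ref{A} and~\ref{B} show that the pattern of this family contains $\D$ and omits $(a,b)$. Take also the matrix family with $r=s=(1,\dots,1)$ and $\K=\{0\}$, whose pattern contains all pairs.

Let $(P_1,\dots,P_k)$ be the independent sum of these families, and put $X_i=X_{P_i}$. By Lemma~\ref{indsum} and Theorem~\ref{transfer}, the pattern $\D(X_1,\dots,X_k)$ contains $\D$ and omits every minimal pair outside $\D$. Since it satisfies (R1), it equals $\D$.

Each $P_i$ is nonzero, so $X_i$ is an infinite-dimensional, nonmetrizable Baire space by Lemma~\ref{basic}(c). Moreover, $P_i$ is an independent sum of systems $(E_j,V_j,B_j)$ that satisfy \eqref{nozero}. By Lemma~\ref{indsum}, its saturated subspaces on the $E$-side are the sums $\bigoplus_{j\in J}E_j$, with orthogonal subspaces $\bigoplus_{j\notin J}V_j$. Hence Proposition~\ref{sumprop} gives the sum property.
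\end{proof}

The first consequence shows that the domain property can be an arbitrary relation among the spaces themselves, and that the sum property of products is restricted only by monotonicity.

\begin{Corollary}\label{cor}
\begin{itemize}
\item[\rm(a)] For every $\mathcal E\subset\{1,\dots,k\}^2$ there are infinite-dimensional Baire spaces $X_1,\dots,X_k$ with the sum property such that $(X_i,X_j)$ has the domain property exactly when $(i,j)\in\mathcal E$.
\item[\rm(b)] Let $\mathcal L\subset\N^k$ be downward closed and contain $\varepsilon_1,\dots,\varepsilon_k$. There are infinite-dimensional Baire spaces $X_1,\dots,X_k$ such that $X^n$ has the sum property exactly when $n\in\mathcal L$.
\end{itemize}
\end{Corollary}
\begin{proof}
For (a), apply Theorem~\ref{main} to $\{(p,q)\mid\supp p\times\supp q\subset\mathcal E\}$, which clearly satisfies (R0)--(R3).

For (b), let $\D$ consist of the pairs with $p=0$, $q=0$, or $p+q\in\mathcal L$. Conditions (R0) and (R1) are clear. Rules (R2) and (R3) are trivial if $p=0$ or $r=0$; otherwise their second hypothesis gives $p+q+r\in\mathcal L$. Take the spaces from Theorem~\ref{main}. If $n\in\mathcal L$, then $X^n$ has the sum property by Theorem~\ref{ops}(c) and induction on $|n|$. If $n\notin\mathcal L$, then $n$ has a splitting outside $\D$, and Theorem~\ref{ops}(c) shows that $X^n$ lacks the sum property.
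\end{proof}

In particular, every threshold in Corollary~\ref{threshold} occurs.

\begin{Corollary}
For every $n\in\N\cup\{\infty\}$ there is an infinite-dimensional locally convex Hausdorff Baire space $X$ with $\nu(X)=n$.
\end{Corollary}
\begin{proof}
For $n=0$, take $\ell_2$. Otherwise apply Corollary~\ref{cor}(b) with $k=1$ and $\mathcal L=\{j\in\N\mid j\le n\}$.
\end{proof}

The examples in \cite{LNY} suggest one more question. \emph{If gpc subsets of $X$ are preserved by sums and by all continuous linear operators on $X$, can the qualification conditions be dropped for multifunctions $X\tto X$?} A small system gives a negative answer.

\begin{Example}
Let $k=1$ and $X=X_P$, where $P$ is the system $\mathbb A(2)$. Thus $E=\R^4$, $V=\R^2$, and $\K$ is spanned by the $4\times2$ matrix whose columns are the first two unit vectors $e_1,e_2$. By \eqref{nozero} and Proposition~\ref{sumprop}, $X$ has the sum property.

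We claim that every continuous linear operator $A\colon X\to X$ is a multiple of the identity plus an operator of finite rank. Apply Theorem~\ref{structure} to $\gph A\subset X_{P\oplus P}$. The first projection of $U_0$ has finite codimension in $X$, so the first projection of $T$ is $E$. If $(0,e)\in T$ and $\xi$ is the zero function on $C$, then $(0,e\delta_\xi)\in U_0\subset\gph A$, so $e=0$. Hence $T$ is the graph of a linear mapping $h\colon E\to E$.

As $T$ is proper and saturated, $T^\circ$ contains a nonzero $2\times2$ matrix $v$. Multiplication by $v$ maps the four-dimensional space $T$ into the line $\K$, so $v$ is singular. All these products then have rank at most one and must vanish. A nonzero column of $v$ gives $c_1e+c_2he=0$ for all $e\in E$, with $(c_1,c_2)\ne0$. Thus $h=\lambda I$ for some $\lambda\in\R$. It follows that $A-\lambda I$ vanishes on the first projection of $U_0$, which proves the claim.

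If $N\subset X$ is a closed subspace, then $A(N)$ is the sum of $\lambda\big(N\cap\ker(A-\lambda I)\big)$ and a finite-dimensional subspace, so it is closed. Therefore every continuous linear operator on $X$ is closed under finite-codimensional subspaces and maps gpc sets onto gpc sets.

Nevertheless, by Lemma~\ref{basic}(b), the multifunction $F\colon X\tto X$ with
\[
\gph F=\big\{\big((c_\xi e_1)_\xi,(c_\xi e_2)_\xi\big)\mid c\in\R^{(\Xi)}\big\}
\]
is gpc, and its domain is a proper dense subspace. So $\nu(X)=1$. By Corollary~\ref{threshold}, there are gpc multifunctions $X\tto X$ whose sum is not gpc, and others whose composition is not gpc. Formula \eqref{ri} fails for $F$, and the optimal value function of $F$ and $\varphi=0$ is not gpc.
\end{Example}

\begin{Remark}\label{banach}
The locally convex setting of \cite{LNY} is essential for Theorem~\ref{main}. If $X$ and $Y$ are infinite-dimensional Banach spaces, there is a compact operator $Y\to X$ of infinite rank. Its range is not closed, so $(X,Y)$ lacks the domain property. Hence infinite-dimensional Banach spaces realize only the smallest pattern, which consists of the pairs in (R0).
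\end{Remark}

\begin{thebibliography}{99}

\bibitem{BS} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.

\bibitem{GO} H. Gross and E. Ogg, Quadratic spaces with few isometries, \emph{Comment. Math. Helv.} 48 (1973), 511--519.

\bibitem{Hamhalter} J. Hamhalter, The sums of closed subspaces in a topological linear space, \emph{Acta Univ. Carolin. Math. Phys.} 30 (1989), no.~2, 61--64.

\bibitem{LNY} N. N. Luan, N. M. Nam, and N. D. Yen, Properties of generalized polyhedral convex multifunctions, arXiv:2303.10520, 2023.

\bibitem{LYY} N. N. Luan, J.-C. Yao, and N. D. Yen, On some generalized polyhedral convex constructions, \emph{Numer. Funct. Anal. Optim.} 39 (2018), 537--570.

\bibitem{LY} N. N. Luan and N. D. Yen, A representation of generalized convex polyhedra and applications, \emph{Optimization} 69 (2020), 471--492.

\bibitem{Mackey} G. W. Mackey, On infinite-dimensional linear spaces, \emph{Trans. Amer. Math. Soc.} 57 (1945), 155--207.

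\bibitem{Ornstein} D. Ornstein, Dual vector spaces, \emph{Ann. of Math.} (2) 69 (1959), 520--534.

\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, Princeton, 1970.

\bibitem{Rudin} W. Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, New York, 1991.

\bibitem{SS} S. Shelah and O. Spinas, Gross spaces, \emph{Trans. Amer. Math. Soc.} 348 (1996), 4257--4277.

\end{thebibliography}

\end{document}
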